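# Optimal Learning of Regular Languages with Prefix Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A prefix query reports whether a string belongs to an unknown language, can be extended to a member, or is a dead end. Many parsers can answer such queries. Fernando, Rubin and Gopinath proved that their prefix-query learner PL\* saves an additive number of queries over L\*. We determine how much any learner can save.

Let the target have $n$ live states over $k$ letters, and let its *excess* $s\le(k-1)n$ count the live transitions beyond the first at each state. We present PL#, which uses at most $n$ equivalence queries and $O(n(k+s+\log m))$ prefix queries, where $m$ bounds the counterexample length. The best previous bound was $O(n(kn+\log m))$. We prove a matching $\Omega(n(k+s))$ lower bound for learners with at most $s/100-1$ equivalence queries. With membership queries, such learners need $\Omega(kn^2)$. Finally, for every budget of $e\ge0$ equivalence queries, the optimal number of prefix queries is $\Phi^{1/(e+1)}$ up to polynomial factors, where $\Phi$ is the largest possible product of out-degrees. In particular, when $n$ and $s$ are known, $2^s\,\mathrm{poly}(n,k)$ prefix queries alone identify the target exactly.

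## 1 Introduction

An active learner builds a model of a language by asking questions about it. When the language is the set of inputs accepted by a blackbox parser, each question costs a run of that parser. A rejected input often yields extra information, since the parser may distinguish an input that ended too early from one that no continuation can repair. Fernando, Rubin and Gopinath [6] formalised this as the *prefix query* and adapted Angluin's L\* [1] to use it. Their main theorem states that, on a non-dense language over an alphabet $A$, their algorithm PL\* asks at least

$$|S_{\mathrm{suff}}|\,(1+|A|)-1$$

fewer queries than L\*. Here $S_{\mathrm{suff}}$ is the set of columns of the final observation table. They leave open a tighter analysis, and the use of prefix queries in more recent learners.

A small example suggests that much more can be saved. Consider a parser that reads bytes and accepts `true`, `false` and `null`. Its minimal automaton has 11 live states, and so 2816 pairs of a live state and a letter. Only 12 of these pairs are live transitions, and only one state offers a choice. We would like the cost of learning to depend on the choices that the language offers.

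**Contributions.** We show that it does.

1. We give a learner that asks $O(n(k+s+\log m))$ prefix queries and needs no prior knowledge of the target (Theorem 5.4). This bound is never worse than the previous $O(kn^2+n\log m)$, and it has no quadratic term in $n$ when $s$ is small.
2. We prove that $n(k+s)$ is the optimal order when about $s/100$ equivalence queries are allowed, while *every* membership-query learner then needs $\Omega(kn^2)$ queries. With fewer equivalence queries, the gap can be exponential (Theorem 5.7).
3. We determine the optimal number of prefix queries, up to polynomial factors, for every number of equivalence queries, including none (Theorem 5.11).

The upper bounds are deterministic. The lower bounds allow randomisation, unlimited computation and hypotheses of any size.

Section 2 fixes terminology, Section 3 states the problem, and Section 4 reviews earlier work. Section 5 contains the algorithm and all proofs. Section 6 discusses limitations and open questions.

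## 2 Background

### 2.1 Strings and Languages

The alphabet is $A=\{0,\dots,k-1\}$, with $k\ge2$. For a string $v$, we write $v_i$ for its $i$th letter, and $v_{\le i}$, $v_{<i}$, $v_{>i}$ for the corresponding prefixes and suffix. The string $xa$, for $a\in A$, is a *child* of $x$. Symmetric difference is written $\oplus$.

Let $X\subseteq A^*$ be a non-empty regular target. The *residual* of $x$ is $\{v: xv\in X\}$. We call $x$ *viable* if its residual is non-empty, and *dead* otherwise. The language is *non-dense* if some string is dead. The *degree* $\deg x$ is the number of viable children of $x$, and $x$ is *branching* if $\deg x\ge2$.

### 2.2 Finite Automata

Our DFAs may be partial, and a missing transition means rejection. We write $H(x)$ for the state that $H$ reaches on $x$, if there is one.

**Definition 2.1 (Excess and Weight).** A DFA with out-degrees $d_1,\dots,d_n$ has *excess* $\sum_i\max(d_i-1,0)$ and *weight* $\prod_i\max(d_i,1)$. The number of states, excess and weight of $X$ are those of its minimal partial DFA, whose states are the non-empty residuals.

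If this automaton has $n$ states and $t$ transitions, its excess is $t-n$ or $t-n+1$, because at most one residual has degree zero. So the excess is essentially the cyclomatic number of the transition graph.

Any DFA for $X$ has at least as many states and as much excess as $X$. Indeed, each non-empty residual is the language of some state, whose out-degree is at least the degree of that residual.

**Definition 2.2 (Target Classes).** For $1\le s\le(k-1)n$, let $\mathcal C(n,s)$ consist of the non-empty languages with at most $n$ states and excess at most $s$. Let $\Phi=\Phi(n,s)$ be the maximum of $d_1\cdots d_n$ over positive integers with $\sum_i(d_i-1)\le s$.

Every language in $\mathcal C(n,s)$ has weight at most $\Phi$. The maximum is attained when the $d_i$ differ by at most one. Hence

$$\Phi=(d+1)^\rho\, d^{\,n-\rho},\qquad\text{where } s=(d-1)n+\rho,\quad 1\le\rho\le n. \tag{1}$$

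Always $\Phi\le\min(2^s,k^n)$, and $\Phi=2^s$ when $s\le n$.

### 2.3 Queries

A *membership query* asks whether $x\in X$. A *prefix query* on $x$ returns **MEMBER** if $x\in X$, **LIVE-PREF** if $x$ is viable but not in $X$, and **DEAD-PREF** otherwise. An *equivalence query* submits a DFA $H$, called a *conjecture*, and returns **YES** or a counterexample in $L(H)\oplus X$. Throughout, $m\ge2$ bounds the length of the counterexamples.

## 3 Problem Statement

We compare the best prefix-query learner with the best membership-query learner, given the same number of equivalence queries.

Let $Q_{\rm P}(n,s,e)$ be the least $q$ such that some learner outputs a correct DFA for each target in $\mathcal C(n,s)$, with probability at least $2/3$, using at most $q$ prefix queries and $e$ equivalence queries. The learner knows $n$ and $s$, and it need not submit its final output as a conjecture. Define $Q_{\rm M}(n,s,e)$ in the same way with membership queries.

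To keep $m$ out of these two quantities, we require the teacher to return a counterexample of length at most $2n$ whenever one exists. One always exists for a wrong conjecture with at most $n$ states [11]. Without this requirement, our lower bounds still hold and our upper bounds increase by $O(n\log m)$.

## 4 Related Work

### 4.1 Learning from Membership and Equivalence Queries

L\* [1] asks $O(kn^2m)$ membership queries. Rivest and Schapire [12] reduced this to $O(kn^2+n\log m)$ by binary search on counterexamples. TTT [7] and L# [13] have the same bound. From L# we take the notion of apartness and the promotion and separation rules. Our counterexample search is that of [12], in the doubling form studied in [8].

Balcázar, Díaz, Gavaldà and Watanabe [2] showed that equivalence queries can be traded for membership queries. Lower bounds appear in [2, 3, 9], and the device of hiding a string in an automaton goes back to Moore's combination locks [11]. Our lower bounds follow this line, but our hidden strings must also be invisible to a prefix oracle. A limitation of these earlier bounds, for our purpose, is that they measure the target only by $n$ and $k$.

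### 4.2 Learning from Richer Answers

PL\* [6] simulates L\* and omits queries on extensions of strings known to be dead. The algorithm of [4] uses the stronger *correction query*, which also returns a completion of a viable string, but it does not improve on the worst-case bound of L\*.

The closest recent work is that of Kruger, Junges and Rot [10]. They adapt L# to Mealy machines with persistent, observable errors, and report large practical gains. The bound they prove for this learner remains $O(kn^2+n\log m)$. With its lookahead switched off, our algorithm is essentially a DFA version of theirs. The lookahead is what removes the $n^2$ term and reduces the number of equivalence queries.

### 4.3 Conformance Testing

Vasilevskii [15] and Chow [5] showed that a faulty machine which passes all tests up to a given depth must have many extra states. Vaandrager and Melse [14] give such conditions in terms of apartness. Lemma 5.8 is a weighted form of this argument, in which the test depth depends on the degrees along each path.

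### 4.4 Summary of Algorithms

| Algorithm | Query type | Number of queries |
|---|---|---|
| L\* [1] | membership | $O(kn^2m)$ |
| PL\* [6] | prefix | that of L\*, less an additive term |
| [12], TTT [7], L# [13] | membership or output | $O(kn^2+n\log m)$ |
| Error-aware L# [10] | output with errors | $O(kn^2+n\log m)$ |
| **PL#** | prefix | $O(kn+sn+n\log m)$ |

Each algorithm uses $O(n)$ equivalence queries.

## 5 Method

We describe PL# (Section 5.1), prove it correct (Section 5.2) and count its queries (Section 5.3). We then compare prefix and membership queries (Section 5.4), and consider learning with few or no equivalence queries (Section 5.5).

### 5.1 The PL# Algorithm

Intuitively, two non-branching strings with the same next letter can only be told apart by their own membership or by telling their children apart. So the learner should pay to distinguish strings only where a path branches or where its exploration stops. PL# explores paths in long stretches, which keeps such places few.

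**Apartness.** The learner records all answers. To *scan* $x$ is to query $x$ and its $k$ children. Strings $x,y$ are *apart*, written $x\mathrel\#y$, if for some *witness* $v$ both $xv$ and $yv$ have been queried and their answers differ. Otherwise they are *compatible*, written $x\sim y$. Three facts follow at once.

- Apart strings stay apart and have different residuals.
- If $x\sim y$, then $xa\sim ya$ for every letter $a$.
- Compatible scanned strings agree on membership and on which next letters are viable.

**Basis and frontier.** The *basis* $S$ is a prefix-closed set of viable, pairwise apart strings. The *frontier* $F$ consists of the viable children of elements of $S$ that are not in $S$. The excess of $S$ and its weight $W(S)$ are computed from the degrees of its elements, as in Definition 2.1.

Suppose the target has at most $n$ states and excess at most $s$. The elements of $S$ have distinct residuals, so $|S|\le n$, and the excess and weight of $S$ are at most those of $X$. Also

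$$|F|=\sum_{u\in S}\deg u-(|S|-1)\le s+1.$$

**Lookahead.** The algorithm has integer parameters $\lambda\ge0$ and $B\ge2$. For viable $xv$, put

$$\pi(x,v)=\prod_{i=0}^{|v|-1}\deg(xv_{\le i}).$$

**Definition 5.1 (Anchors and Balls).** Let $\lambda\ge1$. An *anchor* is a string in $S\cup F$ whose length is a multiple of $\lambda$ or whose parent is branching. The *ball* of an anchor $x$ is

$$\{xv:\ xv\text{ is viable},\ |v|<2\lambda,\ \pi(x,v)<B\}.$$

The *explored set* $U$ is the union of all balls. For $\lambda=0$, put $U=S$.

A ball is found by scanning its elements from the top down. For $\lambda\ge1$ we have the following property:

$$y\in S\cup F,\quad yw\text{ viable},\quad |w|\le\lambda,\quad\pi(y,w)<B\quad\Longrightarrow\quad yw\in U. \tag{2}$$

To see this, write $y=xv$, where $x$ is the longest prefix of $y$ that is an anchor. Then $|v|<\lambda$ and $\pi(x,v)=1$, so $yw$ lies in the ball of $x$. In particular, $S\cup F\subseteq U$ and $U$ is prefix-closed. With fixed parameters, $U$ only grows.

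**Stabilising.** The procedure Stabilise repeatedly applies the first applicable rule below, until none applies.

- *Scan.* Scan an unscanned element of $U$.
- *Promote.* If $y\in F$ is apart from every element of $S$, add $y$ to $S$.
- *Separate.* If $x,z\in U$ and $y\in U\cup F$ satisfy $x\sim y\sim z$, and $v$ witnesses $x\mathrel\#z$, query $yv$.

After Separate, $y$ is apart from $x$ or from $z$. When Stabilise stops, $\sim$ is an equivalence relation on $U$, and each element of $S\cup F$ is compatible with exactly one element of $S$.

**The hypothesis.** The hypothesis $H$ has state set $S$, initial state $\varepsilon$ and final states $S\cap X$. If $ua$ is viable, the $a$-transition from $u$ leads to the element of $S$ compatible with $ua$. Otherwise it is missing. Thus $H(u)=u$ for $u\in S$.

**Searching a counterexample.** Let $u\in S$ and $uv\in X\oplus L(H)$. For $0\le i\le|v|$, let $\gamma(i)=1$ if $H(uv_{\le i})$ is defined and $H(uv_{\le i})\,v_{>i}\in X$, and let $\gamma(i)=0$ otherwise. Each value costs at most one query. The value $\gamma(0)$ records whether $uv\in X$, and $\gamma(|v|)$ records whether $H$ accepts $uv$, so they differ.

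Search$(H,u,v)$ evaluates $\gamma$ at $0,1,2,4,\dots$, capped at $|v|$, until the value changes. It then bisects the last interval and returns an $i$ with $\gamma(0)=\gamma(i-1)\ne\gamma(i)$. This costs $O(\log(1+i))$ queries.

**Algorithm 1 (PL#).**

1. Query $\varepsilon$. If it is dead, return a DFA for $\varnothing$.
2. Set $S=\{\varepsilon\}$ and Stabilise.
3. Conjecture the current hypothesis $H_0$. If the answer is **YES**, return $H_0$. Otherwise set $u=\varepsilon$ and let $v$ be the counterexample.
4. While the current hypothesis $H$ satisfies $L(H)=L(H_0)$:
   - compute $i=\text{Search}(H,u,v)$;
   - replace $(u,v)$ by $(H(uv_{<i})\,v_i,\ v_{>i})$;
   - add the new $u$ to $S$ and Stabilise.
5. Go to step 3.

The test in step 4 compares two known automata and needs no query.

### 5.2 Correctness and Termination of PL#

**Lemma 5.2.** PL# terminates with a correct DFA after $J\le n-1$ wrong conjectures. All calls to Search together cost $O(n\log(1+Jm/n))$ queries.

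*Proof.* Stabilise terminates, because $S$ is bounded and each Separate step makes a new pair in a finite set apart.

We show that step 4 preserves the invariant $u\in S$, $uv\in X\oplus L(H_0)$, and keeps $S$ a basis. Let Search return $i$. The state $H(uv_{<i})$ is defined and $y=H(uv_{<i})v_i$ is viable, since otherwise $\gamma(i-1)=\gamma(i)=0$. The two values therefore come from queries on $yv_{>i}$ and $H(y)v_{>i}$, so $y\mathrel\#H(y)$. Hence $y\in F$, and $y$ is now apart from all of $S$. It may thus be added to $S$.

Since $\gamma(i-1)=\gamma(0)$, the target classifies $yv_{>i}$ as it classifies $uv$. So does $H$, because $H(y)=H(uv_{\le i})$. As $L(H)=L(H_0)$, the invariant holds again.

Each iteration enlarges $S$, and each wrong conjecture causes at least one iteration. So there are at most $n-1$ of each. The indices returned for one counterexample sum to at most $m$. By concavity, $\sum\log(1+i)\le n\log(1+Jm/n)$, where the sum is over all calls. ∎

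The hypothesis also agrees with everything that has been explored.

**Lemma 5.3.** Let $\lambda\ge1$. After Stabilise, $H(y)$ is defined and $y\sim H(y)$ for every $y\in U$.

*Proof.* We use induction on $|y|$. The case $y=\varepsilon$ is clear. Let $y=y'a$ and $u=H(y')$. Since $y'\sim u$ and both are scanned, $ua$ is viable and $y\sim ua$. By construction $ua\sim H(y)$. All three strings lie in $U$, where $\sim$ is transitive. ∎

### 5.3 Query Complexity of PL#

**Theorem 5.4.** There is a deterministic learner which, given only $A$, identifies every regular language with $n$ states and excess $s$ using at most $n$ equivalence queries and

$$O\big(n(k+s+\log m)\big)$$

prefix queries. Its running time is polynomial in $n$, $k$ and $m$.

We begin with two lemmas. For $\lambda\ge1$, put $\alpha=4s+2+n/\lambda$. View each ball as a tree. A *landmark* is a string that is a leaf of some ball or a branching element of some ball.

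**Lemma 5.5.** For $\lambda\ge1$, we have $|U|\le2\lambda B\alpha$, and there are at most $2B\alpha$ landmarks.

*Proof.* Cut the tree $S\cup F$ directly below each branching element of $S$. A degree $d\ge2$ satisfies $d\le2(d-1)$, so this leaves at most $1+2s$ paths. A path with $L$ strings contains at most $2+(L-1)/\lambda$ anchors, and all its strings except possibly the last lie in $S$. Hence there are at most $\alpha$ anchors.

Consider a random walk that starts at an anchor $x$ and repeatedly moves to a uniformly chosen viable child. It visits an element $xv$ of the ball with probability $1/\pi(x,v)>1/B$. So every prefix-free subset of the ball has fewer than $B$ elements. This applies to each of its $2\lambda$ levels and to its set of leaves.

An inner node of a ball has all its viable children in that ball. So a ball has fewer inner branching nodes than leaves. Both bounds follow. ∎

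**Lemma 5.6.** With fixed parameters, Scan and Separate together use at most $1+2\lambda B\alpha\,(k+2B\alpha)$ queries if $\lambda\ge1$, and at most $1+n(k+n+s+1)$ queries if $\lambda=0$.

*Proof.* Scanning costs at most $1+k|U|$ queries. If $\lambda=0$, each Separate step makes a new pair in $(S\cup F)\times S$ apart, which gives the second bound.

Let $\lambda\ge1$. We claim that each Separate step makes a new pair apart that consists of a landmark and an element of $U$. The step certainly gives $y,y'\in U$ that were compatible before the query and are apart after it, with some witness $v$. Both were already scanned, so $v\ne\varepsilon$.

Suppose neither is a landmark. Then each has exactly one viable child, and this child lies in $U$. As $y$ and $y'$ were compatible, these children are $ya$ and $y'a$ for the same letter $a$. The witness $v$ begins with $a$, since otherwise $yv$ and $y'v$ would both be dead. So $ya$ and $y'a$ were compatible before the query and are apart after it, with a shorter witness. Repeating this argument, we must reach a pair that contains a landmark. This proves the claim.

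A pair becomes apart only once. By Lemma 5.5 there are at most $(2B\alpha)(2\lambda B\alpha)$ Separate steps. ∎

*Proof of Theorem 5.4.* Run PL# with $B=2$, scanning each string as soon as it enters $S$. These scans cost at most $kn+1$ queries. Let $N$ be the least power of two with $N\ge|S|$. Let $K$ be the least number $2^ik$, $i\ge0$, that is at least the excess of $S$. Use $\lambda=\lfloor N/K\rfloor$. Whenever $N$ or $K$ changes, recompute $U$, keeping $S$ and all recorded answers.

The proof of Lemma 5.2 does not require $\lambda$ to be fixed. So there are at most $n$ equivalence queries, and Search costs $O(n\log m)$.

Consider a phase in which $N$ and $K$ are constant. Lemmas 5.5 and 5.6 use $n$ and $s$ only as bounds on the size and excess of $S$, so they apply to the phase with $N$ and $K$ in their place.

- If $\lambda=0$, then $K>N$ and $K\ge k$, so the phase costs $O(NK)$.
- If $\lambda\ge1$, then $N/\lambda\le2K$ and $\alpha=O(K)$, so the phase costs $O(\lambda K^2)=O(NK)$.

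The product $NK$ at least doubles between phases and never exceeds $2n\max(k,2s)$. All phases together therefore cost $O(n(k+s))$.

Finally, every query is a string of length $O(n)$ followed by a letter, a suffix of an earlier query, or a suffix of a counterexample. So all queries have polynomial length, and each step takes polynomial time. ∎

### 5.4 Comparing Prefix Queries with Membership Queries

**Theorem 5.7.** Let $n\ge100$ and $1\le e+1\le s/100$. The following hold with absolute constants.

**(a)** $Q_{\rm P}(n,s,e)=\Omega(n(k+s))$. If $e+1=\lfloor s/100\rfloor$ or $e\ge n-1$, then $Q_{\rm P}(n,s,e)=\Theta(n(k+s))$.

**(b)** If also $e+1\le n/100$, then
$$\Omega\big(n(k+s)\,\Phi^{1/(64(e+1))}\big)\ \le\ Q_{\rm P}(n,s,e)\ \le\ O\big(n(k+s)\,\Phi^{5/(e+1)}\big).$$

**(c)** $Q_{\rm M}(n,s,e)=\Omega\big(kn^2\cdot k^{\lfloor n/(4(e+1))\rfloor}\big)$.

We need one lemma for the upper bounds and one for the lower bounds. The first says that every counterexample reveals either many states or much branching.

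**Lemma 5.8.** Fix $\lambda\ge1$ and $B$. Let $H,H'$ be consecutive conjectures of PL#, with bases $S\subseteq S'$. Then $|S'|>|S|+\lambda$ or $W(S')\ge B\,W(S)$. Consequently, on a target in $\mathcal C(n,s)$, the number of wrong conjectures satisfies

$$J\le\lfloor\log_B\Phi\rfloor+\left\lfloor\frac{n-1}{\lambda+1}\right\rfloor. \tag{3}$$

*Proof.* Let $F$ and $U$ be the frontier and explored set when $H$ is conjectured. Lemma 5.3 applies to both hypotheses on $U$. So for $y\in U$, the strings $y$, $H(y)$ and $H'(y)$ agree on membership and on viable next letters. Moreover,

$$H'(y)=H'(y')\ \Longrightarrow\ H(y)=H(y')\qquad(y,y'\in U). \tag{4}$$

Indeed, such $y$ and $y'$ are compatible at the later time, hence also at the earlier time. Then $H(y)\sim H(y')$ at the earlier time, which forces equality.

Step 4 ensures $L(H)\ne L(H')$. Choose $u\in S$ and $v$ with $uv\in L(H)\oplus L(H')$ and $|v|$ as small as possible. Put $y_i=uv_{\le i}$, and let $r$ be the largest index with $y_r\in U$.

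The hypotheses agree on $U$, so $r<|v|$. The string $y_{r+1}$ is viable, since otherwise both hypotheses would reject $uv$. Hence $y_1\in S\cup F$ and $r\ge1$.

We claim that $H'(y_1),\dots,H'(y_r)$ are distinct elements of $S'\setminus S$.

- If $H'(y_i)=u'\in S$, then $H(y_i)=u'$ by (4). So $u'v_{>i}\in L(H)\oplus L(H')$.
- If $H'(y_i)=H'(y_j)$ with $i<j$, then $H(y_i)=H(y_j)$ by (4). So $uv_{\le i}v_{>j}\in L(H)\oplus L(H')$.

Both cases contradict the choice of $v$, which proves the claim. It follows that $|S'|\ge|S|+r$ and $W(S')\ge W(S)\prod_{i=1}^r\deg y_i$.

Now $y_{r+1}$ is viable, extends $y_1$ by $r$ letters, and is not in $U$. By (2), either $r>\lambda$ or $\prod_{i=1}^r\deg y_i\ge B$. This proves the first statement. Inequality (3) follows because $|S|$ and $W(S)$ never decrease, $1\le|S|\le n$, and $1\le W(S)\le\Phi$. ∎

The second lemma concerns targets that hide $g$ strings, of which an equivalence query exposes only one.

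**Lemma 5.9.** Let $Z_1,\dots,Z_g$ be disjoint sets of $R\ge1$ *candidate* strings each, all of length at most $2n$, and let $Z$ be their union. For each $z\in Z_1\times\dots\times Z_g$, let $X_z\in\mathcal C(n,s)$. Fix either the prefix or the membership oracle, and suppose that:

1. either $Z\cap X_z=\{z_1,\dots,z_g\}$ for all $z$, or $Z\setminus X_z=\{z_1,\dots,z_g\}$ for all $z$;
2. for each string $x$ there is a candidate $c(x)$ such that the oracle's answer on $x$ depends on $z$ only through whether $c(x)\in\{z_1,\dots,z_g\}$.

If a learner succeeds with probability at least $2/3$ using $q$ oracle queries and $e<g$ equivalence queries, then, with $f=g-e$,

$$q\ge\frac f2\left(\frac{fR}{3g}-1\right).$$

In particular, if $g=2(e+1)$ and $R\ge12$, then $q\ge|Z|/48$.

*Proof.* Say that a language *marks* a candidate if it contains it (in the first case of condition 1) or omits it (in the second). Choose $z$ uniformly at random.

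Given a conjecture $H$, the teacher finds the first $j$ such that the set of candidates in $Z_j$ marked by $L(H)$ is not $\{z_j\}$. It returns the first candidate in $Z_j$ that $H$ misclassifies. If there is no such $j$, it answers **YES** or returns the first shortest counterexample. This teacher meets the requirement of Section 3.

We simulate the interaction with two operations. A *probe* of $j$ asks whether $z_j$ equals a given candidate. A *reveal* of $j$ returns $z_j$.

- An oracle query is simulated by one probe.
- For a conjecture $H$, go through $j=1,2,\dots$. If $L(H)$ marks exactly one candidate in $Z_j$, probe it, and move on if the probe succeeds. In every other case, reveal $j$ and stop. This determines the teacher's reply.
- For the final output, probe each $j$ for which it marks exactly one candidate in $Z_j$.

Suppose the output is correct. At least $f$ indices are never revealed, and each of them has a successful probe. Every failed probe of such an index comes from an oracle query. Put $\theta=\lfloor2q/f\rfloor+1$. At most $q/\theta<f/2$ of these indices have $\theta$ or more failed probes. So at least $f/2$ indices are *found early*, meaning that one of their first $\theta$ probes succeeds before they are revealed.

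Fix $j$, the learner's random choices, and all $z_i$ with $i\ne j$. Until $j$ is found or revealed, the simulation does not depend on $z_j$. So $j$ is found early with probability at most $\theta/R$. Markov's inequality gives $2/3\le2g\theta/(fR)$, which implies the first bound. For the second, $f\ge g/2$ gives $q\ge(g/4)(R/6-1)\ge gR/48$. ∎

*Proof of Theorem 5.7.*

**Upper bounds.** First let $e+1\le\min(n,s)$. Run PL# with

$$\lambda=\lceil2n/(e+1)\rceil,\qquad B=\lfloor\Phi^{2/(e+1)}\rfloor+1.$$

Both terms of (3) are less than $(e+1)/2$, so $J\le e$. After $e$ counterexamples, the next conjecture is therefore correct and can be output without a query.

Here $\alpha=O(s)$ and $\lambda\le3n/(e+1)$. Search costs $O(n\log(1+2e))=O(ns)$. By Lemma 5.6, the total is

$$O\!\left(n(k+s)\cdot\frac{s}{e+1}\cdot\Phi^{4/(e+1)}\right).$$

Taking $e+1$ of the $d_i$ in Definition 2.2 equal to $1+\lfloor s/(e+1)\rfloor$ shows that $s/(e+1)\le\Phi^{1/(e+1)}$. This proves the upper bound in (b), for all $e+1\le\min(n,s)$.

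For (a), if $e+1=\lfloor s/100\rfloor\le n$, then $\Phi\le2^s$ gives $\Phi^{5/(e+1)}=O(1)$. If $e\ge n-1$, use the learner of Theorem 5.4, which makes at most $n-1$ wrong conjectures. In that case $s\ge n$ and $m\le2n$, so it asks $O(n(k+s))$ prefix queries.

**A common construction for the lower bounds.** Put

$$g=2(e+1)\le s/50,\quad\nu=\min(n,s),\quad D=1+\lfloor s/\nu\rfloor,\quad\ell=\lfloor\nu/(8g)\rfloor.$$

Then $2\le D\le k$. Let $\Gamma=\{0,\dots,D-1\}$.

For any $2\le r\le s/8$ there is a prefix-free set $P$ of $r$ strings whose prefix tree has $\lceil(r-1)/(k-1)\rceil\le n/8+1$ inner nodes and excess $r-1$. To build it, repeatedly give a leaf up to $k$ children. Let $Y$ be the set of prefixes of strings in $P\,\Gamma^\ell\,0^*$. A DFA for $Y$ consists of these inner nodes, then a chain of $\ell$ states of degree $D$, then one state with a $0$-loop. All its states are final.

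Take $g$ strings $w_1,\dots,w_g\in P\Gamma^\ell$ that begin with distinct elements of $P$. Give each $w_j$ a private copy of the $\ell$ chain states along its path, with deviating letters of $\Gamma$ leading back to the shared states. The language is unchanged. The last transition on the path of $w_j$ is now used only by strings that begin with $w_j$. Call it the $j$th *exit*. The automaton has at most $n/8+2+(g+1)\ell\le n/2$ states, and excess at most $s/8+(g+1)\ell(D-1)\le s/2$.

We apply Lemma 5.9 to four families. In each, all candidates have length at most $2n$.

**Family 1: hidden positions on a cycle.** Let $P$ be the disjoint union of $P_1,\dots,P_g$, each of size $\lfloor s/(8g)\rfloor$. Put $p=\lfloor n/2\rfloor$ and

$$Z_j=P_j\,\Gamma^\ell\,\{0^i:0\le i<p\},\qquad X_z=Y\setminus\bigcup_jz_j(0^p)^*.$$

Write $z_j=w_j0^{i_j}$ with $w_j\in P_j\Gamma^\ell$. Add one $0$-cycle of length $p$ with exactly one non-final state. Redirect the $j$th exit to the state $i_j$ steps before that state. The result accepts $X_z$, so $X_z\in\mathcal C(n,s)$.

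The viable strings are exactly those of $Y$, for every $z$. The sets $c(0^p)^*$, for $c\in Z$, are disjoint. So both conditions of Lemma 5.9 hold for the prefix oracle, and $R\ge p\ge12$. Hence

$$Q_{\rm P}=\Omega(nsD^\ell). \tag{5}$$

**Family 2: hidden letters.** Divide $\{0^ib:0\le i<n-2,\ b\in A\setminus\{0\}\}$ into $g$ sets $Z_j$ of equal size, discarding fewer than $g$ strings. Since $g\le(k-1)n/50$, we have $R\ge12$. Put $X_z=0^*\cup\{z_1,\dots,z_g\}$.

A path of $n-2$ states, a loop state and a terminal state accept this language with excess $g$. The language is prefix-closed, and only the answers on candidates depend on $z$. Lemma 5.9 gives $Q_{\rm P}=\Omega(nk)$. Together with (5), this proves (a).

**Family 3: hidden letters after the chain.** Assume $e+1\le n/100$, so that $L=\lfloor n/(4g)\rfloor\ge12$. Let $P$ be the union of $g$ singletons $P_j$, and put

$$Z_j=P_j\,\Gamma^\ell\,\{0^ib:0\le i<L,\ b\in A\setminus\{0\}\},\qquad X_z=Y\cup\{z_1,\dots,z_g\}.$$

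If $z_j=w_j0^ib$, redirect the $j$th exit to a private $0$-path of $i+1$ final states. Its last state goes to the loop state on $0$, and to a shared terminal final state on $b$. This adds at most $gL+1\le n/2$ states and excess $g$. So $X_z\in\mathcal C(n,s)$. As in Family 2, only the answers on candidates depend on $z$. Hence $Q_{\rm P}=\Omega(nkD^\ell)$.

In this range $\ell\ge\nu/(16g)$. Also $\Phi\le D^{2\nu}$, because $\Phi=2^s$ if $s\le n$, and $\Phi\le(D+1)^n$ otherwise. So $D^\ell\ge\Phi^{1/(32g)}$. Together with (5), this proves (b).

**Family 4: membership queries.** Put $p=\lfloor n/4\rfloor$ and $\ell'=\lfloor n/(2g)\rfloor$. Choose disjoint subsets $P_1,\dots,P_g$ of $\{0^ib:0\le i<p,\ b\in A\setminus\{0\}\}$, each of size $\lfloor p(k-1)/g\rfloor\ge1$. Put

$$Z_j=P_j\,A^{\ell'}\,\{0^i:0\le i<p\},\qquad X_z=\bigcup_jz_j(0^p)^*.$$

A DFA for $X_z$ consists of a $0$-path of $p$ states, $g$ side paths of $\ell'$ states, and one $0$-cycle of length $p$ with a single final state. It has at most $n$ states and excess at most $g$. The sets $c(0^p)^*$, for $c\in Z$, are disjoint, so Lemma 5.9 applies to the membership oracle. Here $R\ge p\ge12$ and $|Z|=\Omega(kn^2k^{\ell'})$. This proves (c). ∎

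For example, take $s=100n$, $e=n-1$ and $k>100$. Then $Q_{\rm P}=\Theta(n(k+n))$ and $Q_{\rm M}=\Omega(kn^2)$. Prefix queries save a factor of $\Omega(\min(k,n))$ against every membership-query learner.

The comparison of PL\* with L\* in [6] can also be sharpened directly. We use the accounting of [6], in which a table cell costs L\* one query and costs PL\* at most one.

**Proposition 5.10.** On a non-empty, non-dense target with $n$ states and $t$ transitions, PL\* asks at least $(kn-t)(|S_{\rm suff}|-1)+k|S_{\rm suff}|$ fewer queries than L\*.

*Proof.* It is shown in [6] that, given the same teacher and choices, both algorithms end with the same set $S_{\rm pre}$ of row prefixes and the same columns. The final hypothesis is correct, so $S_{\rm pre}$ represents every residual, including the empty one. The representatives of the $n$ non-empty residuals have $kn-t$ dead children, and PL\* spends at most one query on each such row. It spends none on the $k$ children of a dead representative. L\* spends $|S_{\rm suff}|$ queries on each of these rows. ∎

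Since $kn-t\ge1$, this implies the inequality of [6].

### 5.5 PL# with Few or No Equivalence Queries

A parser cannot answer equivalence queries, so small budgets matter most. We now find the exact exponent for every budget.

**Theorem 5.11.** For all $n\ge1$, $1\le s\le(k-1)n$ and $e\ge0$,

$$\frac{\Phi^{1/(e+1)}}{6n^4k^8}-1\ \le\ Q_{\rm P}(n,s,e)\ \le\ O\big(ns(k+n)\,\Phi^{1/(e+1)}\big).$$

*Proof.* Put $g=e+1$.

**Upper bound.** Take $\lambda=n$ and $B=\lfloor\Phi^{1/g}\rfloor+1$. To avoid the factor $B^2$ in Lemma 5.6, we reuse witnesses. Keep a list $V$ of the witnesses used by Separate. Before testing whether Promote or Separate applies, query $yv$ for all $y\in U$ and $v\in V$ for which this has not been done. Additional queries do not affect the proofs of Lemmas 5.2, 5.3, 5.5 and 5.8. In particular, (3) gives $J\le e$.

Suppose Separate applies to $x\sim y\sim z$ with witness $v$. Then $x$ and $z$ receive the same answers on all suffixes in $V$, but different answers on $v$. So adding $v$ strictly refines the partition of the non-empty residuals by their answers on $V$. Hence $|V|\le n-1$.

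Apart from Search, there are thus at most $1+(k+n)|U|$ queries, and $|U|\le2nB(4s+3)$ by Lemma 5.5. Search costs $O(n\log(2n))$. The upper bound follows.

**Lower bound.** If $g>n/2$, then $\Phi^{1/g}\le k^2$ and there is nothing to prove. So let $g\le n/2$. Take $d$ and $\rho$ from (1), and note that $1\le d<k$.

We construct a prefix-closed language $Y$ with $Y0\subseteq Y$, and a set $T\subseteq Y$ of strings of length at most $n$. They will have two properties: deleting any $g$ strings of $T$ from $Y$ gives a language in $\mathcal C(n,s)$, and

$$|T|\ge\Phi^{1/g}/(4n^2k^8). \tag{6}$$

In both cases below, we obtain the DFA after deletion from the DFA for $Y$ by giving each prefix of a deleted string its own state, of unchanged degree. Put

$$j=\lceil\log_{d+1}(2n)\rceil,\qquad a=\lfloor\rho/g\rfloor-2j-3,\qquad b=\lfloor(n-\rho)/g\rfloor,$$

so that $2n\le(d+1)^j\le2nk$.

*Case 1: $a<0$.* Let $Y=\{0,\dots,d-1\}^*$, and let $T$ consist of its strings of length $\lfloor n/g\rfloor-2$. After deletion there are at most $g(\lfloor n/g\rfloor-1)+1\le n$ states, all of degree $d$. We have $|T|\ge d^{n/g-3}$. Since $\rho/g<2j+3$, we also have $\Phi^{1/g}\le d^{n/g}(2nk)^2k^3$. This gives (6).

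*Case 2: $a\ge0$.* Let $w$ consist of $j$ copies of the letter $d$. Let $Y$ consist of the strings over $\{0,\dots,d\}$ in which the letter $d$ does not appear after the first occurrence of $w$, if there is one. Its DFA has $j$ states of degree $d+1$ and one state of degree $d$.

Let $T$ consist of the strings $x0wy$, where $x\in\{0,\dots,d\}^a$ does not contain $w$ and $y\in\{0,\dots,d-1\}^b$. Each has $a+j+1$ prefixes of degree $d+1$ and $b+1$ prefixes of degree $d$. After deletion, at most $g(a+j+1)+j\le\rho$ states have degree $d+1$. There are at most $g(a+j+b+2)+j+1\le n$ states in all. So the excess is at most $(d-1)n+\rho=s$.

A uniformly random $x\in\{0,\dots,d\}^a$ contains $w$ with probability at most $a(d+1)^{-j}\le1/2$. Therefore

$$|T|\ge\tfrac12(d+1)^ad^{\,b}\ge\frac{\Phi^{1/g}}{2(2nk)^2k^5},$$

which gives (6).

To finish, let $q=Q_{\rm P}(n,s,e)$ and $R=\lfloor|T|/g\rfloor$. If $R\ge1$, choose disjoint sets $Z_1,\dots,Z_g\subseteq T$ of size $R$, and put $X_z=Y\setminus\{z_1,\dots,z_g\}$. Every string of $Y$ has infinitely many extensions in $Y$, so deletion does not change which strings are viable. Lemma 5.9 therefore applies with $f=1$ and gives $R\le3g(2q+1)$. This inequality also holds if $R=0$. Hence $|T|<g(R+1)\le6g^2(q+1)$. Now (6) and $g\le n/2$ give the lower bound. ∎

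**Corollary 5.12.** Let $1\le s\le n$. With no examples and no equivalence queries, the number of prefix queries needed to identify the languages of $\mathcal C(n,s)$ exactly is $2^s$, up to factors polynomial in $n$ and $k$. It is thus polynomial if and only if $s=O(\log(nk))$.

With membership queries alone, the same class requires $\Omega(k^{n-1})$ queries, because it contains every language consisting of one string of length $n-1$.

## 6 Discussion

### 6.1 The PL# Algorithm

Prefix queries help in two ways. With many equivalence queries, they replace the factor $kn$ in the classical bound by $k+s$. With few, they replace the alphabet size in the exponential term by the out-degrees of the target.

The lower bounds also hold for a parser that reports the position of its first error. In Family 1 and in Theorem 5.11, the viable strings do not depend on $z$. In Families 2 and 3 the candidates are prefix-free, and we may take $c(x)$ to be the candidate that is a prefix of $x$, if there is one.

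### 6.2 Future Work

Theorem 5.11 covers all budgets, but only up to polynomial factors. The finer Theorem 5.7 gives no lower bound when $e+1>s/100$, and it leaves a factor $(1+s/n)^{O(1)}$ open when $n/100<e+1<n$. We have not optimised its constants.

The excess counts parallel transitions separately, so it is large for parsers with wide character classes. It would be useful to exploit known structure in such classes. Our results are theoretical, and an experimental comparison with PL\* and error-aware L# remains to be done.

## 7 Conclusion

The cost of learning with prefix queries is governed by the branching of the target. PL# asks $O(n(k+s+\log m))$ prefix queries. The order $n(k+s)$ is optimal with about $s/100$ equivalence queries, a budget at which every membership-query learner needs $\Omega(kn^2)$ queries. With any number $e$ of equivalence queries, the optimal cost is $\Phi^{1/(e+1)}$ up to polynomial factors. In particular, given bounds on their size and excess, languages with little branching can be learned exactly and efficiently from a parser alone.
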